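# Ranking with Any Fraction of Outliers from a Near-Linear Number of Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to order $n$ objects from pairwise comparisons when up to $x^*$ objects are outliers, whose comparisons are arbitrary, and up to $y^*$ comparisons among the others are wrong. For every fixed $\epsilon>0$, we give a randomized algorithm with expected running time $n(\log n)^{O_\epsilon(1)}$ and the following guarantee in expectation. After $(\min\{1+1/\sqrt2,\ 2-x^*/n\}+\epsilon)x^*$ objects are set aside, the output is within Kendall tau distance $O_\epsilon(y^*)$ of the true ranking. The algorithm does not identify the objects to be set aside, which allows it to go below the factor 2 inherited from Vertex Cover. The guarantee remains meaningful when most objects are outliers: if a $q$ fraction are inliers, then $(q^2-\epsilon)n$ of them are ranked. For $x^*\ge\epsilon n$, the algorithm also tolerates persistent random errors at any known constant rate below $1/2$, with $O(n\log^3n)$ added to the distance. Among algorithms that must correctly place almost all the inliers they list, $q^2$ is optimal for infinitely many $q$, and $1+1/\sqrt2\approx1.707$ cannot be lowered below $5/3$.

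**Keywords:** Rank aggregation · outliers · robust sorting · sublinear algorithms.

## 1 Introduction

Pairwise comparisons are a common way to collect preferences, and they are rarely consistent. Some inconsistencies come from individual comparisons that went wrong. Others come from objects that have no place on the common scale, or whose comparisons are controlled by an adversary. Im and Montazer Qaem [9] proposed a problem that accounts for both.

**The Minimum Feedback Arc Set Tournament with Outliers Problem (FASTO).** The input is a tournament $G=(V,E)$ on $n$ vertices and two targets $x^*,y^*$. A feasible solution deletes at most $x^*$ vertices and orders the rest with at most $y^*$ backward edges.

For $x^*\le\sqrt n$, they gave an $(O(1),O(1))$-approximation, which exceeds each target by at most a constant factor, in time $n^2\,\mathrm{polylog}\,n$. For larger $x^*$, their algorithm with this running time deletes $O(x^*\log n)$ vertices. They asked whether the logarithmic loss can be avoided.

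### 1.1 Necessity of Separating Ranking from Outlier Detection

FASTO asks for a ranking and for the names of the outliers. The names are expensive even when $y^*=0$. Finding one reversed edge takes $\Omega(n^2)$ comparisons [9]. Also, the problem contains Vertex Cover [17], so deleting only $(2-\epsilon)x^*$ vertices is hard under the Unique Games Conjecture [12]. A factor of 2 says nothing once half of the objects are outliers.

Neither obstacle concerns the ranking, which is evident in both families of hard instances. We therefore ask for the ranking alone. In return, we require it to be close to the *true* ranking, whichever feasible solution that happens to be.

**The Ranking Recovery Problem.** We are given $1\le x^*\le n$, $y^*\ge0$, a noise rate $p\in[0,1/2)$, and comparison access to $G$. A *ground truth* $(H,\pi)$ consists of a set $H$ of at least $n-x^*$ inliers and an ordering $\pi$ of $V$. It is related to $G$ as follows.

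- If $p=0$, at most $y^*$ edges of $G[H]$ are backward in $\pi$. Thus every feasible FASTO solution is a ground truth.
- If $p>0$, each edge of the acyclic tournament of $\pi$ is first flipped independently with probability $p$. An adversary who sees the outcome then chooses $H$, directs all edges touching $V\setminus H$ as it likes, and flips at most $y^*$ other edges.

The output is a *list*, that is, a set $S\subseteq V$ with an ordering $\sigma$. Appending $V\setminus S$ turns it into a full ranking.

Some inliers must be lost. Take three acyclic classes $V_1,V_2,V_3$ of size $x^*$, with all edges between them directed $V_1\to V_2\to V_3\to V_1$. Any one class may be the outliers, and no ranking suits all three possibilities.

### 1.2 Our Results and Contributions

Let $\alpha=1+1/\sqrt2$. An *inversion* of two orderings is a pair that they order differently. The notation $O_\epsilon$ hides constants depending on $\epsilon$ and $p$, and $\tilde O$ also hides $(\log n)^{O_\epsilon(1)}$ factors.

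**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $p\in[0,1/2)$. If $p>0$, assume $x^*\ge\epsilon n$. There is a randomized algorithm with expected running time $\tilde O(n)$ that outputs a list $(S,\sigma)$ with the following property. For every ground truth $(H,\pi)$, there is a set $K\subseteq S\cap H$, depending on the algorithm's random choices, such that*

- *(a) $\mathbb E|(S\cap H)\setminus K|\le\epsilon x^*$;*
- *(b) the expected number of inversions of $\sigma$ and $\pi$ within $K$ is $O_\epsilon(y^*)$ if $p=0$, and $O_\epsilon(y^*+n\log^3n)$ if $p>0$; and*
- *(c) $\mathbb E|V\setminus K|\le(\min\{\alpha,\ 2-x^*/n\}+\epsilon)\,x^*$.*

*For $p>0$, this holds with probability at least $1-1/n$ over the noise. Further, for any $k\ge1$, the comparisons can be made in $2k$ parallel rounds, with expected time and number of comparisons $\tilde O(n^{1+1/k})$.*

Parts (a) and (b) say that almost every listed inlier is placed well. Part (c) says that many inliers are listed. If $x^*=(1-q)n$, it gives $\mathbb E|K|\ge(q^2-\epsilon)n$. The algorithm does not output $K$, and $S$ may contain outliers. The hidden constants, including the exponent of $\log n$, are very large.

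**Corollary 2.** *Let $p=0$.*

1. *Suppose $G$ agrees with an ordering $\pi$ outside a nonempty set $X$ of unknown size. In expected time $n\,\mathrm{polylog}\,n$, we can find an ordering whose longest common subsequence with $\pi$ has expected length at least $n-1.71|X|$.*
2. *For all $x^*\ge1$, FASTO has an $(O(1),O(1))$-approximation that runs in expected time $O(n^2)$ and succeeds with probability at least $1/2$.*

The first part concerns the Robust Sorting problem of Jaiswal, Kumar and Yadav [10]. They obtained $n-(3+\epsilon)|X|$ in near-linear time, observed that exponential time gives $n-2|X|$, and asked for the best constant achievable in polynomial time. We place that constant between $4/3$ and $1.71$. The second part answers the question from [9] mentioned above.

Part (c) cannot be improved much while (a) and (b) hold.

**Theorem 3.** *Let $p=0$ and $y^*=0$. Consider any algorithm satisfying (a) and (b), with no limit on time or comparisons.*

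1. *For every integer $1\le x^*\le n/3$, some instance and ground truth have $\mathbb E|V\setminus K|\ge(5/3-2\epsilon)x^*$.*
2. *Let $q$ be a product of numbers from $\{2/3,3/5,4/7,\dots\}$. For infinitely many $n$, some instance with $x^*=(1-q)n$ and some ground truth have $\mathbb E|K|\le(q^2+O_q(\epsilon))n$.*

The algorithm rests on three ideas.

**Checking Only Dense Inconsistencies.** We call a ranked set *tidy* if, at every length scale, its backward edges form no dense pattern. Tidiness can be checked by sampling, and it ignores the sparse edges that encode Vertex Cover. Nevertheless, any two tidy sets order almost all of their common vertices alike, up to short-range swaps.

**Sorting with Few Hints.** We sort from coarse scales to fine ones. Where outliers mislead the sorting, a short hint deletes a large set consisting almost entirely of outliers. Since a vertex is deleted only once, a typical position depends on a constant number of hints over all scales. Dynamic programming can therefore optimize over the hints in near-linear time.

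**Hedging among Explanations.** The largest tidy set can be disjoint from the inliers. We instead compute a distribution over tidy sets that overlaps every ground truth in expectation. A threshold rounding of this distribution gives the factor $\alpha$.

### 1.3 Other Related Work

Without outliers, KWIK-SORT is a 3-approximation [1], and there is a PTAS [11]. The case $y^*=0$ of FASTO is Feedback Vertex Set in tournaments. It has a randomized 2-approximation [13] and, recently, a deterministic one [14]. For recovering a hidden order, these give a loss of $3|X|$, as noted in [10]. Like ours, the algorithm of [14] guesses sets consisting mostly of outliers and runs a dynamic program along a degree order. Sorting with persistent random errors and no outliers is studied in [4,8], and sorting in shrinking windows comes from that line of work. Learning with a majority of outliers is studied in [5].

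Our hints come from the energy increment argument behind weak regularity [7], used as in dense model theorems [15]. The pair correlation test follows [2], and the hedging uses the Frank–Wolfe method [6]. Reserving expensive search for regions with many outliers is in the spirit of Saks and Seshadhri's algorithm for the longest increasing subsequence [16].

### 1.4 Notation and Organization

An ordering $\sigma$ maps vertices to positions $1,2,\dots$. We identify a set of positions with the vertices occupying it. A pair *straddles* an interval if its vertices lie on opposite sides of the interval.

Let $e(u,v)=1$ if $(u,v)\in E$, let $e(u,v)=-1$ if $(v,u)\in E$, and let $e(v,v)=0$. Put $\kappa=1-2p$ and
$$M_\sigma(u,v)=e(u,v)-\kappa\,\mathrm{sgn}(\sigma(v)-\sigma(u)).$$
Note that $|M_\sigma|\le2$. Plain $O(\cdot)$ hides absolute constants, and logarithms are to base 2.

Section 2 describes the algorithm, and Section 3 proves Theorem 1 and Corollary 2. Section 4 proves the lower bounds, and Section 5 lists open problems.

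## 2 The Algorithm

The algorithm has three steps.

**Step 1: Building Candidates via Hinted Sorting.** Construct an implicit family of ranked sets over which linear functions can be maximized.

**Step 2: Choosing the List via Hedging.** Find a distribution on a constant number of candidates, and round it to a set $S_0$.

**Step 3: Final Ordering.** Remove a few vertices on which these candidates disagree, and merge their orderings with KWIK-SORT.

When $p=0$, we assume $y^*\ge x^*$. Section 3.5 removes this assumption.

Let $\eta$ be $\epsilon$ divided by a large absolute constant, and let $\delta$ be the largest power of two that is at most $\eta^5$. Set
$$b=\frac{\kappa\delta^2}{13},\quad \tau=\frac{b^2}{100},\quad w=\frac6\delta,\quad t=2\lceil(\delta\tau)^{-2}\rceil,\quad r=\Big\lceil\frac{52w}{\delta\tau}\Big\rceil .$$
Choose a constant $c_1>0$ small enough in terms of these, and then a large enough constant $C_1$. Let $\gamma=c_1/\log n$ and $s=C_1\log^3n$. Let $\ell_0$ be the least power of two that is at least $C_1y^*/x^*$ if $p=0$, and at least $C_1(y^*/x^*+\log^3n)$ if $p>0$. Finally, let $\Lambda=2\ell_0/\delta$.

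### 2.1 Step 1: Building Candidates via Hinted Sorting

A *scale* is a power of two $\ell$ with $\ell_0\le\ell<2n$. There are at most $\log n$ scales. At scale $\ell$, the positions are cut into consecutive *cells* of length $\ell$. Only the last cell may be shorter, and cells of length exactly $\ell$ are *full*. The distance between two cells is the difference of their indices. The *window* of a cell consists of the cells within distance $w$ of it.

For each scale we draw one sample $R_\ell$, containing each vertex independently with probability $\rho=\min\{1,s/\ell\}$. To *estimate* a sum over vertices, we add the terms of the sampled vertices and divide by $\rho$.

A *hint* for a cell $Q$ names $j\le t$ sampled vertices $v_1,\dots,v_j$ in its window, and a set of patterns in $\{-1,0,1\}^j$. It *selects* those $u\in Q$ for which $(e(u,v_1),\dots,e(u,v_j))$ belongs to this set. The *null* hint selects nothing. A vertex is named by its index among the sampled vertices of the window, and indices are at most $(2w+2)s$. A hint with an invalid index selects nothing. Each cell thus has $\tilde O(1)$ possible hints.

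Given a hint for every cell of every scale, the following procedure maintains an ordering $\sigma$ of $V$ and a set $L$ of *live* vertices.

**Algorithm 1** HINTED-SORT

```
1: σ ← a fixed ordering of V;  L ← V
2: For each scale ℓ, from the largest to the smallest:
3:     Delete from L the vertices selected by the hints of this scale.
4:     For each v in L, compute rank(v) and decide whether v is flagged.
5:     Rearrange L, within the positions it occupies, by nondecreasing
       rank. Ties keep their order.
6:     Delete the flagged vertices from L.
7: Return (L, σ).
```

It remains to specify Line 4. Let $v$ lie in cell $P$. Let $L_P$ be the set of live vertices in $P$ and its adjacent cells, and let $n_P$ be the number of live vertices to the left of these cells. Then $\mathrm{rank}(v)$ is $n_P$ plus the point of $[0,|L_P|]$ nearest to
$$\frac{|L_P|}2+\frac1{2\kappa}\cdot\Big(\text{estimate of }\sum_{u\in L_P}e(u,v)\Big).$$

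For a cell $Q$ at distance between $2$ and $w$ from $P$, and any $v'\in P$, define
$$C_Q(v,v')=\sum_{u\in L\cap Q}M_\sigma(u,v)M_\sigma(u,v').$$
The pair $(v,v')$ is *suspicious* for $Q$ if the estimate of this sum exceeds $b^2\ell/4$.

- If $p=0$, we flag $v$ when $(v,v)$ is suspicious for some $Q$.
- If $p>0$, we flag $v$ when, for some $Q$, more than $3\gamma\rho\ell$ sampled vertices $v'\in P$ form a suspicious pair with $v$.

**Lemma 4.** *Line 5 preserves the order of two live vertices if their cells are at distance at least 3, or if they straddle a cell with no live vertex. Hence each vertex moves by at most two cells at each scale.*

*Proof.* Let the vertices lie in cells $P$ and $P'$, with $P$ on the left. In both cases $n_P+|L_P|\le n_{P'}$, so the rank of the left vertex is at most that of the right one. ∎

The *content* of a cell is its sequence of vertices together with their live or dead status. By Lemma 4, the content of $Q$ after an iteration is determined by the previous contents and the hints of the cells within distance $3w$. Here we use that only differences between nearby ranks matter.

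The *parent* of a cell is the cell of the next larger scale that contains it. Define the *cone* of $Q$ to consist of the cells within distance $3w$ of $Q$, together with the cones of their parents. For fixed samples, the hints in the cone determine the content of $Q$.

By induction, the cells of a cone at any one scale form a consecutive run within distance $6w$ of the ancestor of $Q$. Both ends of this run move monotonically with $Q$. Call the cells of scale $\ell_0$ *bottom* cells. Every cone is contained in the cone of a bottom cell, and we have the following property.

> (C) The bottom cells whose cones contain a given cell of scale $\ell$ are consecutive, and they cover at most $13w\ell$ positions.

An assignment of hints is *admissible* if every cone contains at most $2r$ non-null hints. A *candidate* is a pair $(A,\sigma)$, where $(L,\sigma)$ is the output for an admissible assignment and $A\subseteq L$. If there are no scales, the output is simply the initial state.

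**Lemma 5.** *Given real weights on $V$, a candidate $(A,\sigma)$ maximizing the weight of $A$ can be found in expected time $\tilde O(n)$.*

*Proof.* A cone has $O(w\log n)$ cells, so it has $\tilde O(1)$ assignments with at most $2r$ non-null hints. For each cell, tabulate its content under each such assignment to its cone. An entry at scale $\ell$ is computed from $O(w)$ entries of the previous scale in expected time $\tilde O(\ell)$.

Now choose one entry for each bottom cell, so that consecutive choices agree on the common part of their cones. By (C), these choices correspond exactly to the admissible assignments. A left-to-right dynamic program maximizes the total positive weight of the live vertices. Let $A$ be the set of live vertices of positive weight. ∎

### 2.2 Step 2: Choosing the List via Hedging

This step has two modes. We use the second if $2-x^*/n<\alpha$, and the first otherwise.

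- *First mode.* Let $c=\alpha$ and $f(q)=\max\{0,\ \alpha-(\alpha-1)/q\}$, with $f(0)=0$. Let $\hat x$ be the minimum of $|V\setminus A|$ over all candidates.
- *Second mode.* Let $c=2(1-x^*/n)$, $f(q)=q$ and $\hat x=n$.

For a distribution $\mu$ on candidates, write $q_v=\Pr_{A\sim\mu}[v\in A]$.

**Algorithm 2** HEDGE

```
1: μ ← the distribution concentrated on a largest candidate
2: Repeat:
3:     Give each v the weight ω_v = c − f(q_v).
4:     Find a candidate (A, σ) of maximum weight.
5:     If Σ_v ω_v (1_A(v) − q_v) ≤ η x̂, return μ.
6:     μ ← (1 − η/30) μ + (η/30) (unit mass on (A, σ))
```

Let $(A_1,\sigma_1),\dots,(A_J,\sigma_J)$ be the support of the final $\mu$, and draw $A\sim\mu$. In the second mode, let $S_0=A$.

In the first mode, put $a=1/\sqrt2$. Independently of $A$, draw $\theta\in[0,1-a]$ with $\Pr[\theta\le z]=a/(1-z)$ for $z\in[0,1-a]$. If $\theta=0$, which has probability $a$, let $S_0=A$. Otherwise let
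$$S_0=\{v:\ 1-q_v<\theta\}\ \cup\ \{v\in A:\ 1-q_v\le(1-\theta)/2\}.$$

### 2.3 Step 3: Final Ordering

A *conflict* between $(A,\sigma)$ and $(A',\sigma')$ is an inversion within $A\cap A'$ whose vertices are at least $\Lambda$ positions apart in $\sigma$ or in $\sigma'$. For every two candidates in the support of $\mu$, we find a maximal set of disjoint conflicts and remove their vertices from $S_0$. Let $S$ be the remaining set.

Such a maximal set can be found in $O(n\log n)$ time. Scan $A\cap A'$ in the order $\sigma$, keeping a heap, keyed by $\sigma'$, of the unmatched vertices that are at least $\Lambda$ positions behind. Match the current vertex with the heap's maximum if they form an inversion. Then repeat on the unmatched vertices with the two orderings exchanged.

A pair in $S$ is *far* if, for some $j$, it lies in $A_j$ and its vertices are at least $\Lambda$ apart in $\sigma_j$. Since $S$ contains no conflict, all the candidates in the support that contain a far pair order it alike. Let $G'$ be the tournament on $S$ that directs far pairs in this order and all other pairs as $G$ does.

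We output the ordering that KWIK-SORT produces on $G'$. Recall that KWIK-SORT picks a random pivot and recursively orders its predecessors and its successors.

## 3 Analysis: Approximation Guarantees and Running Time

### 3.1 Preliminaries

Fix a ground truth $(H,\pi)$. Call the at most $y^*$ edges of $G[H]$ flipped by the adversary *corrupted*. For $p=0$, these are the backward edges. Let $D=2y^*/(\delta x^*)$, and let $H_0$ consist of the inliers that touch at most $D$ corrupted edges. Then $|H\setminus H_0|\le\delta x^*$.

**Lemma 6.** *There is a number $m$, equal to $0$ if $p=0$ and at most $\gamma^2\ell_0$ otherwise, such that the following holds. For every scale $\ell$ and every $\phi:H_0\to[-1,1]$ with at most $\ell$ nonzero values, at most $m$ vertices $v\in H_0$ satisfy*
$$\Big|\sum_u\phi(u)M_\pi(u,v)\Big|>\delta\tau\ell .$$
*For $p>0$, this holds with probability at least $1-1/n$ over the noise, for all choices of the adversary.*

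*Proof.* Corrupted edges change the sum by at most $2D\le\delta\tau\ell/2$. This settles the case $p=0$.

For $p>0$, consider $M_\pi$ before the adversary acts. Its entries have mean zero and are independent for distinct unordered pairs. Suppose that $m$ vertices satisfy the inequality. A linear form on a cube is maximized at a corner. Hence there are signs on these vertices, and on at most $\ell$ vertices $u$, for which the signed sum of the entries $M_\pi(u,v)$ exceeds $\delta\tau\ell m/2$.

For fixed vertices and signs, this sum has at most $\ell m$ independent terms, each of absolute value at most 4. Hoeffding's inequality bounds the probability by $\exp(-\delta^2\tau^2\ell m/128)$. When $m\le\ell$, there are at most $(3n)^{2\ell}$ choices of vertices and signs. So some $m=O((\delta\tau)^{-2}\log n)$ suffices for a union bound over all scales. This is at most $\gamma^2\ell_0$ by the choice of $C_1$. ∎

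**Accuracy of the Samples.** A set $Z$ is *well sampled* at scale $\ell$ if $|Z\cap R_\ell|/\rho$ differs from $|Z|$ by less than $\gamma\ell$. In particular, a well sampled set of size at least $\gamma\ell$ meets $R_\ell$.

Every set whose sampling we use at scale $\ell$ lies in one window. It is determined by the earlier samples, its location, and the following data:

- the run under consideration, which is either the guided run of Section 3.4 or is given by the earlier hints of an admissible assignment on $O(w)$ cones; and
- $O_\epsilon(1)$ vertices and pattern sets, which describe the current hints and the vertices being tested.

Letting the latter vertices range over all of $V$, we obtain $n^{O_\epsilon(1)}$ sets that do not depend on $R_\ell$. By a Chernoff bound, each fails to be well sampled with probability at most $2\exp(-\Omega(\gamma^2s/w))$. Thus, with probability at least $1-\delta/n$, all these sets are well sampled at all scales.

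We assume this event from now on. When it fails we take $K=\emptyset$, which adds at most $\delta\le\delta x^*$ to the expectations in (a) and (c). The nonzero terms of each estimated sum split into at most four sets, on each of which the summand is a constant of absolute value at most 4. So every estimate has error at most $16\gamma\ell\le\tau\ell$.

**Trimming.** We use the following operation twice. Suppose that we have two orderings, a set $W$ and an integer $d\ge1$, and that each vertex of $W$ is in at most $d/2$ inversions within $W$. A full cell is *thin* if it contains at most $d$ vertices of $W$. *Trimming* $W$ at a thin cell removes these vertices and the $d$ nearest vertices of $W$ on each side, or all vertices on a side that has fewer. This removes at most $3d$ vertices.

**Lemma 7.** *After $W$ is trimmed simultaneously at some thin cells, no remaining inversion straddles a trimmed cell or a full cell that was not thin.*

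*Proof.* A vertex lying between the two vertices of an inversion forms an inversion with one of them. So, before trimming, every inversion had at most $d$ vertices of $W$ between its ends. A remaining pair that straddles one of the stated cells had more than $d$. ∎

### 3.2 All Candidates Are Tidy

Let $A\subseteq V$, and let $\sigma$ be an ordering of $V$. Consider a scale $\ell$, a cell $I$ of this scale, and a set $B\subseteq A\cap I$ with $|B|\ge\delta^2\ell$. A vertex $v\in A$ *offends* $B$ if it is between $15\ell$ and $5\ell/\delta$ positions away from $I$, and at least half of its edges with $B$ are backward. In that case,
$$\Big|\sum_{u\in B}M_\sigma(u,v)\Big|\ge\kappa|B|\ge\kappa\delta^2\ell=13b\ell. \tag{1}$$
Let $\Gamma=0$ if $p=0$, and $\Gamma=\epsilon\delta^3/\log n$ otherwise. We call $(A,\sigma)$ *tidy* if every such $B$ has at most $\Gamma\ell$ offenders.

**Lemma 8.** *The pair $(H_0,\pi)$ is tidy, and so is every candidate.*

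*Proof.* The first claim follows from (1) and Lemma 6, applied to the indicator of $B$.

Let $(A,\sigma)$ be a candidate, and consider Line 4 at scale $\ell$. By Lemma 4, every vertex is then less than $6\ell$ positions from its final position. So $B$ lies in at most 13 cells. Each offender $v$ lies in a cell at distance between 2 and $w$ from all of them, and on the same side of $B$ as at the end. By (1), one of these cells $Q$ satisfies
$$\Big|\sum_{u\in B\cap Q}M_\sigma(u,v)\Big|\ge b\ell .$$
Here the terms are the same for the current and the final ordering.

If $p=0$, Cauchy–Schwarz gives $C_Q(v,v)\ge b^2\ell$. Then $v$ is flagged, which contradicts $v\in A$.

If $p>0$, group the offenders by their cell, by $Q$, and by the sign of the sum. There are $O(w)$ groups. For a group $Z$, Cauchy–Schwarz gives
$$(b\ell|Z|)^2\le\ell\sum_{u\in L\cap Q}\Big(\sum_{v\in Z}M_\sigma(u,v)\Big)^2=\ell\sum_{v,v'\in Z}C_Q(v,v'),$$
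where $\sigma$ now denotes the current ordering. Since $C_Q\le4\ell$, some $v\in Z$ has at least $b^2|Z|/8$ partners $v'$ with $C_Q(v,v')\ge b^2\ell/2$. All such pairs are suspicious. As $v$ is not flagged, it has at most $4\gamma\ell$ such partners in its cell. Hence $|Z|\le32\gamma\ell/b^2$, and there are $O(w\gamma\ell/b^2)\le\Gamma\ell$ offenders. ∎

### 3.3 Tidy Pairs Agree

**Lemma 9.** *If $(A,\sigma)$ and $(A',\sigma')$ are tidy, then some set of $O(\delta)(|V\setminus A|+|V\setminus A'|+x^*)$ vertices meets all their conflicts.*

*Proof.* Start with $W=A\cap A'$, and process the scales $\lambda\ge\ell_0/\delta$ in decreasing order. If there is no such scale, then $n<\Lambda$ and there is no conflict. Along the way we shrink $W$ and declare some cells of either ordering *closed*. At the start of stage $\lambda$, we maintain that

- every inversion in $W$ has length less than $4\lambda$ in both orderings; and
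- closed cells contain no vertex of $W$, and no inversion in $W$ straddles them.

Both hold initially. Let $\ell=\delta\lambda$. A *block* is a set $W\cap I\cap I'$, where $I$ and $I'$ are cells of scale $\ell$ in $\sigma$ and $\sigma'$, respectively. It is *large* if it has at least $\delta^2\ell$ vertices. Remove from $W$ all offenders of large blocks, in either ordering. There are at most $n/(\delta^2\ell)$ large blocks, so at most $2\Gamma n/\delta^2$ vertices are removed.

Consider a remaining vertex $v$. Its inversion partners lie in at most $(8/\delta+2)^2\le100/\delta^2$ blocks. The blocks that are not large contribute at most $100\ell$ partners. Cells less than $15\ell$ positions from $v$, in either ordering, contribute at most $64\ell$.

No other block contributes. If one did, the whole block would lie on opposite sides of $v$ in the two orderings. Each of its edges with $v$ would be backward in one of them, so $v$ would offend the block in one of them. Thus $v$ is in at most $164\delta\lambda$ inversions.

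Now take $d=328\delta\lambda$. In both orderings, close every thin cell of scale $\lambda$ that is not inside a closed cell, and trim $W$ at these cells. By Lemma 7 and the second invariant, no remaining inversion straddles any cell of scale $\lambda$. So all inversions have length less than $2\lambda$, and both invariants hold for the next stage. After the last stage, $W$ contains no conflict.

Let $z=|V\setminus W|$ at the end. The closed cells of each ordering are disjoint and avoid $W$, so trimming removes at most $2\cdot3\cdot328\delta z$ vertices in total. The offenders number at most $2\Gamma n\log n/\delta^2\le2\delta x^*$. Therefore the number of removed vertices is $O(\delta)(z+x^*)$. Since $z$ is this number plus $|V\setminus(A\cap A')|$, the lemma follows. ∎

### 3.4 Some Candidate Keeps Almost All Inliers

We first construct a *guided run* of Algorithm 1, which uses the ground truth and ignores admissibility.

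**Lemma 10.** *There is an assignment of hints under which all but $O(\delta)x^*$ inliers stay live, and the scales of the cells with non-null hints sum to at most $4x^*/\tau$.*

*Proof.* We maintain a set $Y\subseteq L\cap H_0$, initially $H_0$, and a collection of closed cells. Inversions are between $\pi$ and the current ordering, within $Y$. At the start of every scale $\ell$ other than the largest, we maintain that

- (I1) each vertex of $Y$ is in at most $\delta\ell/2$ inversions; and
- (I2) closed cells contain no live vertex, and no inversion straddles them.

*Thin cells.* Take $d=\delta\ell$. Close every thin cell that is not inside a closed cell, trim $Y$ at it, and give it the hint that selects all its vertices. Lemma 7 and (I2) give the following.

> (O) Any two vertices of $Y$ whose cells are at distance at least 2 are ordered as in $\pi$.

At the largest scale there is only one cell, so we skip this operation and (O) is trivial.

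*Hints for the other cells.* Fix a cell $Q$ that is not closed or inside a closed cell, and let $U=L\cap Q$. A sequence $v_1,\dots,v_j$, initially empty, divides $U$ into *atoms* according to the pattern $(e(u,v_i))_i$. Let $h(u)$ be the fraction of the atom of $u$ that belongs to $Y$, and let $U'=\{u\in U:h(u)\ge\delta\}$. Put $g(u)=1/h(u)$ for $u\in Y\cap U'$, and $g(u)=0$ elsewhere in $Q$. Then $g(Q)=|U'|$. On closed cells we put $g=0$.

Let $v,v'$ lie in a common cell of the window of $Q$, possibly with $v=v'$. A *test* of this pair is a function $\phi:Q\to[-1,1]$ whose value at $u$ depends only on $e(u,v)$ and $e(u,v')$. The pair *fails* if one of its tests satisfies
$$\Big|\sum_{u\in Q}g(u)\phi(u)-\sum_{u\in U'}\phi(u)\Big|>\tau\ell .$$
While some pair of sampled vertices fails, append the first such pair to the sequence.

To bound the number of steps, let $h'$ be the function obtained by appending a failing pair. Let $\psi$ equal $\phi/h$ on $U'$ and zero on $U\setminus U'$. It is constant on the new atoms, and $\|\psi\|_2^2\le\ell/\delta^2$. With inner products over $U$,
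$$\tau\ell<|\langle 1_Y-h,\psi\rangle|=|\langle h'-h,\psi\rangle| .$$
Hence $\|h'-h\|_2^2>\delta^2\tau^2\ell$. By Pythagoras, $\|1_Y-h\|_2^2$ drops by $\|h'-h\|_2^2$. Its initial value is at most $|U\setminus Y|\le\ell$. So the sequence has length at most $t$. Moreover, no pair fails at any point unless $|U\setminus Y|>\delta^2\tau^2\ell$.

If $|U\setminus U'|>\tau\ell$ at the end, give $Q$ the hint that selects $U\setminus U'$. Otherwise give it the null hint. After Line 3, every test of a pair that does not fail satisfies
$$\Big|\sum_{u\in L\cap Q}\phi(u)-\sum_{u\in Q}g(u)\phi(u)\Big|\le2\tau\ell. \tag{2}$$
We also have
$$0\le|L\cap Q|-g(Q)\le\tau\ell,\qquad g\ge1\text{ on all but }\tau\ell\text{ vertices of }Y\cap L\cap Q. \tag{3}$$
Both statements are trivial for closed cells.

*Updating $Y$.* Call a vertex $v$ in the window of $Q$ *exceptional* for $Q$ if $(v,v)$ fails, or if at least $\gamma\ell$ pairs $(v,v')$ fail. A sampled exceptional vertex would belong to a sampled failing pair. So no exceptional vertex is sampled, and there are fewer than $\gamma\ell$ of them. Summing over the cells with $|U\setminus Y|>\delta^2\tau^2\ell$, this scale has at most $\gamma|V\setminus Y|/(\delta\tau)^2$ exceptional vertices.

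Call a vertex $v\in Y$ in the window of $Q$ *noisy* for $Q$ if it violates
$$\Big|\sum_{u\in Q}g(u)M_\pi(u,v)\Big|\le\tau\ell, \tag{4}$$
or if at least $\gamma\ell$ vertices $v'$ in its cell violate
$$\Big|\sum_{u\in Q}g(u)M_\pi(u,v)M_\sigma(u,v')\Big|\le2\tau\ell. \tag{5}$$
Apply Lemma 6 to the functions $\delta g$ and $\delta gM_\sigma(\cdot,v')/2$ on $Q$. If $p=0$, it shows that (4) and (5) always hold. If $p>0$, it shows that $O(wm/\gamma)=O(w\gamma\ell)$ vertices are noisy for $Q$, and hence $O(w\gamma n)$ at this scale.

Remove from $Y$ all selected, exceptional and noisy vertices. We keep $g$ unchanged, so (O) still applies to its support.

*No vertex of $Y$ is flagged.* Let $v\in Y$, and let $Q$ be at distance between 2 and $w$ from its cell. By (O), $M_\sigma(u,v)=M_\pi(u,v)$ for all $u\in Q$ with $g(u)>0$. If $(v,v')$ does not fail and satisfies (5), then (2) gives $C_Q(v,v')\le8\tau\ell+2\tau\ell$. Such a pair is not suspicious.

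For $p=0$, this applies to $v'=v$. For $p>0$, fewer than $2\gamma\ell$ vertices $v'$ have $C_Q(v,v')>10\tau\ell$, and fewer than $3\gamma\rho\ell$ of them are sampled. In either case $v$ is not flagged.

*The invariants are restored.* Lemma 4 preserves (I2). For (I1), suppose that $v,v'\in Y$ have $\pi(v)<\pi(v')$, but $v'$ precedes $v$ after Line 5. By (O) and Lemma 4, their cells were at distance at most 2. Let $Z$ be the union of their cells and the adjacent cells, which is a run of at most five cells. Let $n_Z$ be the number of live vertices to the left of $Z$, and let $\chi(u,v)=(1+\mathrm{sgn}(\pi(v)-\pi(u)))/2$.

Let $P$ be the cell of $v$. By (2), (3) and (4), the expression defining $\mathrm{rank}(v)-n_P$ is within $O(\tau\ell/\kappa)$ of $\sum_u g(u)\chi(u,v)$, where $u$ ranges over $P$ and its adjacent cells. This sum lies in $[0,|L_P|]$, so moving to the nearest point of that interval does not increase the error. On the other cells of $Z$, (O) shows that $\chi(u,v)$ is 1 to the left of $v$ and 0 to its right, whenever $g(u)>0$. Using (3) again,
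$$\mathrm{rank}(v)=n_Z+\sum_{u\in Z}g(u)\chi(u,v)\pm O(\tau\ell/\kappa).$$

The same formula holds for $v'$, and $\mathrm{rank}(v')\le\mathrm{rank}(v)$. So the vertices of $Z$ that lie between $v$ and $v'$ in $\pi$ have total $g$-weight $O(\tau\ell/\kappa)$. By (O), all vertices of $Y$ that lie between them in $\pi$ belong to $Z$. By (3), there are $O(\tau\ell/\kappa)$ such vertices. It follows that each vertex of $Y$ is in $O(\tau\ell/\kappa)\le\delta\ell/4$ inversions, which is (I1) for the next scale.

*Total loss.* Let $z=|V\setminus Y|$ at the end. The losses from $Y$ are as follows.

- Closed cells are disjoint and contain only dead vertices. Their total length is at most $z$, so trimming costs at most $3\delta z$.
- The other hints kill at most $z$ vertices in total. At most a $\delta$ fraction of these are in $Y$ when selected.
- Exceptional vertices number at most $\gamma z\log n/(\delta\tau)^2\le\delta z$.
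- Noisy vertices exist only if $p>0$, and number $O(w\gamma n\log n)\le\delta\epsilon n\le\delta x^*$.

Thus $|H\setminus Y|\le2\delta x^*+5\delta z$. Since $z\le x^*+|H\setminus Y|$, we get $z\le2x^*$ and $|H\setminus Y|=O(\delta)x^*$. Each non-null hint at scale $\ell$ either closes a full cell or kills more than $\tau\ell$ live vertices. So the scales of these hints sum to at most $z+z/\tau\le4x^*/\tau$. ∎

**Lemma 11.** *Some candidate $(A,\sigma)$ has $A\subseteq H$ and $|H\setminus A|=O(\delta)x^*$.*

*Proof.* Take the assignment of Lemma 10. Call a bottom cell *heavy* if its cone has more than $r$ non-null hints, and *light* otherwise. By (C), heavy cells cover at most $13w(4x^*/\tau)/r\le\delta x^*$ positions.

Replace by null every hint that lies in no cone of a light cell. This does not change the final content of any light cell, so at most $\delta x^*$ additional inliers are lost.

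Consider a surviving hint in the cone of a heavy cell. It also lies in the cone of a light cell. By (C), it then lies in the cone of the nearest light cell on the left or on the right. So every cone has at most $2r$ non-null hints, and the new assignment is admissible. Let $A$ be its set of live inliers. ∎

### 3.5 Approximation Guarantees

**Lemma 12.** *Algorithm 2 stops after $O(\eta^{-2})$ iterations, and $|V\setminus A_j|=O(x^*)$ for all $j$. Moreover,*
$$\sum_{v\in H}f(q_v)\ge n-\alpha'x^*-O(\eta)x^*,$$
*where $\alpha'=\alpha$ in the first mode and $\alpha'=2-x^*/n$ in the second.*

*Proof.* We have $\hat x\le4x^*$. This follows from Lemma 11 in the first mode, and from $x^*>(2-\alpha)n$ in the second. Every candidate found satisfies $|V\setminus A|\le3\hat x$. In the second mode this is trivial. In the first, it holds because all weights lie in $[\alpha-1,\alpha]$ and $\alpha/(\alpha-1)<3$.

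Consider the potential $\Psi=\sum_v\int_{q_v}^1(c-f(z))\,dz$. Since $|c-f|\le2$ and $\sum_v(1-q_v)\le3\hat x$, we have $|\Psi|\le6\hat x$. Also, $f$ is 5-Lipschitz and $\sum_v(1_A(v)-q_v)^2\le6\hat x$. So each update lowers $\Psi$ by at least
$$\frac{\eta}{30}\,\eta\hat x-\frac52\Big(\frac\eta{30}\Big)^2 6\hat x=\frac{\eta^2\hat x}{60}.$$
This bounds the number of iterations. If $\hat x=0$, the algorithm stops at once.

At the end, the inequality in Line 5 holds for every candidate. For the candidate $A\subseteq H$ of Lemma 11, it gives
$$\sum_{v\in A}f(q_v)\ge c|A|-\sum_{v\in V}q_v(c-f(q_v))-\eta\hat x .$$
Here $|A|\ge n-x^*-O(\delta)x^*$. Each term of the last sum is at most $\alpha-1$ in the first mode and at most $c^2/4$ in the second. The claim follows from
$$\alpha(n-x^*)-(\alpha-1)n=n-\alpha x^*$$
in the first mode, and from
$$c(n-x^*)-c^2n/4=(n-x^*)^2/n=n-(2-x^*/n)x^*$$
in the second. ∎

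**Lemma 13.** *Any three or fewer vertices of $S_0$ lie in a common $A_j$. Further, $\Pr[v\in S_0]\ge f(q_v)$ for every $v$.*

*Proof.* Both claims are immediate in the second mode, so consider the first. If the vertices all lie in $A$, we are done. Otherwise $\theta>0$, and one of them has $1-q_v<\theta$. Since $\theta<1/3$, each of the others has $1-q_v\le(1-\theta)/2$. These probabilities of being missed sum to less than 1, so some $A_j$ contains all the vertices.

For the second claim, write $q=q_v$ and $z=1-q$. Since $\alpha=1+a$, it suffices to show that $q\Pr[v\in S_0]\ge q-az$. There are three cases.

- If $z\le a/2$, then $z\le(1-\theta)/2$ always holds. So $v$ is omitted only if $v\notin A$ and $\theta\le z$. This has probability at most $za/q$.
- If $a/2<z\le1/2$, then $v$ is included when $v\in A$ and $\theta\le1-2z$. This has probability $qa/(2z)$. The required inequality is $aq^2-2zq+2az^2\ge0$, and its left side equals $a(q-\sqrt2z)^2$.
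- If $z>1/2$, then $v$ is included with probability at least $aq$. Here $aq^2-q+az=a(q^2-q+1)-q\ge3a/4-1/2>0$. ∎

*Proof of Theorem 1, parts (a)–(c).* We have $J=O(\eta^{-2})$. A maximal set of disjoint conflicts has at most twice as many vertices as any set meeting all conflicts. So Lemmas 8, 9 and 12 give
$$|S_0\setminus S|=O(J^2\delta)x^*=O(\eta)x^*.$$

Apply Lemma 9 also to $(H_0,\pi)$ and each $(A_j,\sigma_j)$. Let $K$ be $S\cap H_0$ minus the resulting $J$ sets. Then $|(S\cap H)\setminus K|=O(\eta)x^*$, which proves (a). Together with Lemmas 12 and 13, these bounds prove (c).

For (b), note that $\pi$ agrees with $G'$ on all far pairs in $K$. Call a pair *close* if its vertices are less than $\Lambda$ apart in some $\sigma_j$. Every vertex is in at most $2J\Lambda$ close pairs. By Lemma 13, each pair in $S$ that is not far is close. Let $E_0$ consist of

- the edges of $G'[K]$ that are backward in $\pi$; and
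- the close pairs in $S$ with an endpoint outside $K$.

We claim that $E_0$ meets every directed triangle of $G'$. This is clear for a triangle inside $K$. Otherwise, write the triangle as $u\to v\to u'\to u$ with $v\notin K$, and suppose that neither edge at $v$ is close. Some $A_j$ contains all three vertices. Both edges at $v$ are then far and are directed according to $\sigma_j$, so $\sigma_j(u')-\sigma_j(u)\ge2\Lambda$. Hence $\{u,u'\}$ is far and is directed from $u$ to $u'$, a contradiction.

The analysis in [1] shows that the expected number of backward edges left by KWIK-SORT is at most three times the value of a fractional edge-disjoint packing of directed triangles. It is therefore at most $3|E_0|$. Each inversion within $K$ is a backward edge of $G'$ either in the output or in $\pi$. So the expected number of inversions is at most $4|E_0|$.

Edges of the first kind in $E_0$ are not far, so they are close and are edges of $G$. If $p=0$, we get $|E_0|\le y^*+2J\Lambda|S\setminus K|=O_\epsilon(y^*)$, since $|S\setminus K|\le2x^*$. If $p>0$, we get $|E_0|\le2J\Lambda n=O_\epsilon(y^*+n\log^3n)$, since $x^*\ge\epsilon n$. This proves (b).

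It remains to treat $p=0$ and $y^*<x^*$. Let $\beta$ be the constant just obtained in (b), and let $\nu=\lceil\beta/\epsilon\rceil$. Replace each vertex by an acyclic set of $\nu$ copies, which inherit its edges. Run the algorithm with targets $\nu x^*$ and $\max\{\nu^2y^*,\nu x^*\}$. Then keep one independent, uniformly random copy of each vertex, and restrict the list and $K$ to these copies.

This divides expected numbers of vertices by $\nu$, so (a) and (c) carry over. An inversion between copies of distinct vertices survives with probability $\nu^{-2}$. So at most $\beta\max\{y^*,x^*/\nu\}$ inversions remain in expectation. If $y^*\ge x^*/\nu$, we are done. Otherwise remove from $K$ one endpoint of each inversion. This leaves no inversions and costs at most $\epsilon x^*$ vertices in expectation. Starting with $\epsilon/2$ in place of $\epsilon$ completes the proof. ∎

### 3.6 Running Time and Extension to the Parallel Setting

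Steps 1 and 2 take expected time $\tilde O(n)$ by Lemmas 5 and 12. The bound on the number of iterations does not depend on the accuracy of the samples. An edge of $G'$ can be evaluated with $O(J)$ operations and at most one comparison.

For KWIK-SORT, take the pivots from one random permutation, as in [9]. In any tournament, at most $2d+1$ vertices have out-degree at most $d$, and likewise for in-degree. So at least half of the vertices of a group split it into parts of at most $7/8$ of its size. While the group of a given vertex has size at least $d$, each new pivot therefore shrinks it by this factor with probability at least $d/(2n)$. By a Chernoff bound, with high probability all groups have size $O((n/j)\log n)$ after $j$ pivots, for every $j$. Hence KWIK-SORT takes expected time $\tilde O(n)$.

The same bound allows $k$ rounds. In round $i$, compare every unused pivot of index at most $n^{i/k}$ with all members of its current group. This takes $\tilde O(n^{1+1/k})$ comparisons per round, and we may assume $k\le\log n$.

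All other comparisons are made while building the tables of Lemma 5, which do not depend on the weights. Divide the scales into $k$ consecutive batches, so that the scales in a batch differ by a factor of at most $n^{1/k}$. Consider a batch with largest scale $\ell$. Every comparison in it involves a vertex sampled at one of its scales. By Lemma 4, the two vertices were $O(w\ell)$ positions apart when the batch began.

For each cell of scale $\ell$, pool the vertices that occur within $O(w)$ cells of it in any table entry of the preceding scale. In the first batch, the pool is $V$. Each pool has $\tilde O(\ell)$ vertices, and in expectation $\tilde O(n^{1/k})$ of them are sampled during the batch. Comparing these with the whole pool, for all pools at once, supplies every comparison of the batch. This takes one round and $\tilde O(n^{1+1/k})$ comparisons in expectation, and completes the proof of Theorem 1. ∎

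*Proof of Corollary 2.* For the first part, take $y^*=0$ and always use the first mode, whose analysis is valid for every $x^*$. The algorithm then uses its targets only through their ratio, which is 1 after the copying step. So it need not know $|X|$. The set $K$ has no inversions and is thus a common subsequence. Choose $\epsilon<1.71-\alpha$.

For the second part, run Theorem 1 with a fixed $\epsilon$, and extend the list to an ordering of $V$. By Markov's inequality, with probability at least $1/2$ we have $|V\setminus K|=O(x^*)$, and $K$ spans $O(y^*)$ backward edges.

We finish with the standard primal-dual step for Vertex Cover [3]. Let $d=\max\{1,\lceil y^*/x^*\rceil\}$. Scan the backward edges, marking an edge if both of its endpoints touch fewer than $d$ marked edges. Then delete all vertices that touch $d$ marked edges.

At most $d|V\setminus K|+O(y^*)=O(dx^*)$ edges are marked, so $O(x^*)$ vertices are deleted. Every surviving backward edge is marked. If $d=1$, none survives. If $d>1$, then $dx^*\le2y^*$, so $O(y^*)$ survive. ∎

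## 4 Lower Bounds

*Proof of Theorem 3.* Call a tournament *$q$-balanced* if its largest acyclic sets contain a $q$ fraction of the vertices, and some family $\mathcal H$ of such sets covers all pairs and covers all vertices equally often.

Consider the tournament on $\mathbb Z_{2k+1}$ with edges from $i$ to $i+1,\dots,i+k$. An acyclic set consists of a source and some of its $k$ successors. The intervals of $k+1$ vertices therefore show that this tournament is $\frac{k+1}{2k+1}$-balanced. Acyclic tournaments are 1-balanced. Substituting a $q'$-balanced tournament for every vertex of a $q$-balanced one gives a $qq'$-balanced tournament, with the product family. So each $q$ in the theorem has arbitrarily large $q$-balanced tournaments with $|\mathcal H|=O_q(1)$.

Each $H\in\mathcal H$, with its acyclic order, is a ground truth. Let $K_H$ be its set from (a) and (b). Since $y^*=0$, the output orders $K_H$ correctly with probability 1.

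Remove from $S$ all the sets $(S\cap H)\setminus K_H$. Any two remaining vertices lie in a common $K_H$, so their edge is forward. Thus the remaining set is acyclic, and $\mathbb E|S|\le qn+|\mathcal H|\epsilon x^*$. Each vertex lies in a $q$ fraction of the sets of $\mathcal H$, so some $H$ satisfies
$$\mathbb E|K_H|\le\mathbb E|S\cap H|\le q^2n+q|\mathcal H|\epsilon x^*.$$
This proves the second part.

For the first part, apply the same argument to the three classes from Section 1.1, where $q=2/3$ and $|\mathcal H|=3$. Of their $3x^*$ vertices, at least $(5/3-2\epsilon)x^*$ lie outside $K_H$ in expectation, for some $H$. The other $n-3x^*$ vertices can be added as an acyclic tail that belongs to every ground truth. ∎

Without requirement (a), the three classes still give a lower bound of $4/3$. Fix any ordering of them, and any correctly ordered sets $K_H\subseteq H$. If every class had a vertex lying in both of its sets $K_H$, these three vertices would form a correctly ordered directed triangle. Hence $\sum_H|K_H|\le5x^*$.

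Now choose $H$ at random, and let $\pi$ list the outliers in a uniformly random order. The outliers then add only $O(\sqrt{x^*})$ to the expected length of a common subsequence. So the constant in Corollary 2(1) cannot be smaller than $4/3$.

## 5 Conclusions

A ranking can be recovered from far fewer comparisons than are needed to name its outliers, and a constant fraction of it can be recovered whenever a constant fraction of the objects are inliers.

Several gaps remain. The best outlier factor lies between $5/3$ and $1+1/\sqrt2$ under requirement (a), and between $4/3$ and $1+1/\sqrt2$ without it. The exponent of $\log n$ in our running time depends on $\epsilon$, and a bound of $n\,\mathrm{poly}(\epsilon^{-1}\log n)$ would be a step toward a practical algorithm. Finally, our treatment of random noise requires a known rate and $x^*\ge\epsilon n$. We do not know whether either restriction is necessary.

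## References

1. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. Journal of the ACM **55**(5), 23 (2008)
2. Alon, N., Duke, R.A., Lefmann, H., Rödl, V., Yuster, R.: The algorithmic aspects of the regularity lemma. Journal of Algorithms **16**(1), 80–109 (1994)
3. Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. Journal of Algorithms **2**(2), 198–203 (1981)
4. Braverman, M., Mossel, E.: Noisy sorting without resampling. In: ACM-SIAM SODA (2008)
5. Charikar, M., Steinhardt, J., Valiant, G.: Learning from untrusted data. In: ACM STOC (2017)
6. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Research Logistics Quarterly **3**, 95–110 (1956)
7. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**(2), 175–220 (1999)
8. Geissmann, B., Leucci, S., Liu, C.H., Penna, P.: Optimal sorting with persistent comparison errors. In: ESA (2019)
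9. Im, S., Montazer Qaem, M.: Fast and parallelizable ranking with outliers from pairwise comparisons. In: ECML PKDD (2019)
10. Jaiswal, R., Kumar, A., Yadav, J.: Robust-sorting and applications to Ulam-median. In: ICALP (2025)
11. Kenyon-Mathieu, C., Schudy, W.: How to rank with few errors. In: ACM STOC (2007)
12. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\epsilon$. Journal of Computer and System Sciences **74**(3), 335–349 (2008)
13. Lokshtanov, D., Misra, P., Mukherjee, J., Panolan, F., Philip, G., Saurabh, S.: 2-approximating feedback vertex set in tournaments. ACM Transactions on Algorithms **17**(2) (2021)
14. Modak, S., Saurabh, S.: A deterministic 2-approximation for feedback vertex set in tournaments. arXiv:2612.13172 (2026)
15. Reingold, O., Trevisan, L., Tulsiani, M., Vadhan, S.: Dense subsets of pseudorandom sets. In: IEEE FOCS (2008)
16. Saks, M., Seshadhri, C.: Estimating the longest increasing sequence in polylogarithmic time. SIAM Journal on Computing **46**(2), 774–823 (2017)
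17. Speckenmeyer, E.: On feedback problems in digraphs. In: WG (1989)
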